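# On Adaptive Weighted Averaging for Non-Euclidean Regression: Minimax Rates for Every Convex Class of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted averages with learned weights can predict matrices, trees and other objects that do not lie in a vector space. We determine how accurate such predictions can be. Suppose that the conditional law of the response is a reweighting of its marginal law, and that the weights, as functions of the predictor, lie up to constants in a bounded symmetric convex class $\mathcal H$. We prove that, in every bounded separable Hadamard space, the minimax risk equals that of binary regression over $\mathcal H$ up to logarithmic factors. The bound does not involve the dimension, entropy or curvature of the response space, and the predictor distribution is arbitrary and unknown. It is attained by the Fréchet mean of a learned subset of the observed responses. The result covers neural network classes, including classes on which every deterministic kernel fails.

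## 1 Introduction

Many regression methods predict by averaging observed responses. Xu, Yu and Zhong [2024] distinguish *deterministic* kernels, whose weights depend only on the predictors, from *adaptive* kernels, whose weights also use the responses. Their method, Adank, learns the weights with a neural network. They give two reasons for doing so. Learned weights can find structure that deterministic weights miss, and averaging still makes sense for non-Euclidean responses. Their risk bounds, however, concern real and binary responses only.

This paper asks whether both benefits are available at once. For a real response, the best rate over a convex function class is determined by its entropy, and attaining it may require a nonlinear estimator. Can an adaptive weighted average attain that rate when the response lies in a curved space of arbitrary dimension?

The direct argument loses a polynomial factor. Accuracy $\epsilon$ calls for about $\epsilon^{-2}$ reference responses, each with its own weight function, so the entropy of the model is multiplied by $\epsilon^{-2}$. We show that this factor can be removed for every convex class.

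Our contributions are the following.

- We bound the risk of an adaptive weighted average by the empirical entropy of a *single* weight function (Theorem 1). The loss need only be Lipschitz and satisfy a variance inequality.
- We characterize the minimax risk in every bounded separable Hadamard space, up to logarithms, by the fat-shattering dimension of the weight class (Theorem 2).
- For norm-bounded neural networks we obtain the rate $n^{-1/2}$, up to logarithms, with no dependence on the input dimension, the width or the output dimension.

Section 2 reviews earlier work. Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related works

**Fréchet regression with deterministic weights.** Petersen and Müller [2019] insert linear and local linear weights into a Fréchet mean. Schötz [2022] treats local polynomial and series weights, and obtains the classical Hölder and Sobolev rates. In general metric spaces these results need an entropy condition on the response space. So does the additive theory of Choi et al. [2026].

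**Dimension-free bounds.** A single Fréchet mean in a Hadamard space can be estimated without entropy conditions; see Sturm [2003] and Brunel and Serres [2025]. Schötz [2026] proves such bounds for weighted means and applies them to local constant regression.

**Neural weights.** Besides Adank, the closest method is that of Zhou, Iao and Müller [2026], in which a network outputs the weights of a Fréchet mean. They prove universal approximation and convergence of the optimizer. Cui et al. [2026] obtain rates in a deep single-index model under the usual assumptions of local Fréchet regression.

**Real responses.** Yang and Barron [1999] and Rakhlin, Sridharan and Tsybakov [2017] express minimax rates for general classes through entropy. We extend this kind of statement to non-Euclidean responses.

Table 1: Scope of the closest risk bounds.

| Work | Model | Response |
|---|---|---|
| Yang and Barron; Rakhlin et al. | general classes | real |
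| Xu et al. | Hölder kernel | real or binary |
| Petersen and Müller; Schötz [2022] | linear or smooth | entropy condition |
| Schötz [2026] | local constant fit | Hadamard space |
| This paper | any bounded symmetric convex class | bounded Hadamard space |

**Borrowed techniques.** Lemma 2 is a Poisson form of the stability argument of Bousquet and Elisseeff [2002] and Shalev-Shwartz et al. [2009]. Lemma 4 is in the spirit of Milman and Pisier [1987] and Milman and Szarek [2000]. It uses Maurey's sampling argument and the proof of the $K$-convexity bound in Pisier [1989]. Lemma 5 is a standard likelihood inequality; compare Zhang [2006]. Lemma 6 uses the chain rule as in Yang and Barron [1999], the pinning idea of Montanari [2008] and Raghavendra and Tan [2012], and random levels as in Rhee and Glynn [2015]. Replacing a learning target by a less informative one is an idea of Russo and Van Roy [2022].

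## 3 Method

### 3.1 Notations

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, with $n\ge4$. The predictor lies in a measurable space $\mathscr X$, and the response in a complete separable metric space $(\mathcal Y,\rho)$.

**Measures.** We write $\|\cdot\|$ for the total variation norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. On a countable set, $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le \mathrm{KL}(P\|Q)$.

**Fréchet means.** For a loss $\phi$ and a finite measure $p$ on $\mathcal Y$, put
$$F_p(z)=\int\phi(z,y)\,p(dy),\qquad b(p)=\operatorname*{argmin}_zF_p(z),\qquad \mathcal E_p(z)=F_p(z)-F_p(b(p)).$$
The point $b(0)$ is arbitrary. The target is $m_0(x)=b(P_x)$, where $P_x$ is the law of $Y$ given $X=x$. The risk is $R(\hat m)=\mathbb E\rho^2(\hat m(X),m_0(X))$.

**Function class.** Throughout, $\mathcal H=-\mathcal H$ is a convex class of measurable functions $\mathscr X\to[-B,B]$, with $B\ge1$. For measurability we assume that it has a countable subclass dense for pointwise convergence. On $\mathbb R^N$ we use the norm $|v|^2=N^{-1}\sum_iv(i)^2$.

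### 3.2 The estimator

As in Adank, we split the sample into a training subset $\mathscr I_1$ and an evaluating subset $\mathscr I_2$, here both of size $n_1=\lfloor n/2\rfloor$. The responses in $\mathscr I_2$ are called *references*. The prediction is
$$\hat m(X)=\operatorname*{argmin}_z\sum_{i\in\mathscr I_2}w_i\,\phi(z,Y_i),\qquad w_i\in\{0,1\},\tag{1}$$
where the weights depend on $X$ and on the data.

To choose the weights, round every response measurably to a countable set $\mathcal Y_0$, moving it by at most $L/n_1$. Here $L$ is the Lipschitz constant in Assumption 1 below. Let $N=n_1+1$. For $K\subset\mathbb R^N$, consider the following game.

> Nature chooses $\theta=(\mu,(h_y)_y)$. Here $\mu$ is a probability on $\mathcal Y_0$, each $h_y$ lies in $K$, and $P_i(y)=\mu(y)h_y(i)$ must be a probability for each $i\le N$. An index $o$ is drawn uniformly. The player sees $o$, independent responses $Y_i\sim P_i$ for $i\ne o$, and $n_1$ independent references with law $\mu$. The player selects a nonempty subset of the references, possibly at random, and pays the squared distance from its Fréchet mean to $b(P_o)$.

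The randomized rules form a countable product of simplices, which is compact. For each $\theta$ the expected payment is continuous in the rule. Hence a minimax rule exists.

Arrange the training predictors and the new point $X$ in uniformly random order. Let $K_*$ be the set of vectors of values, at these $N$ points, of functions in $\mathcal H+[-B-1,B+1]$. Let $K$ be the convex hull of the points of $n_1^{-1}\mathbb Z^N$ at sup-distance less than $2/n_1$ from $K_*$. Then $K$ is symmetric, contains $K_*$, and lies within $2/n_1$ of it. It is also a measurable, finitely valued function of the predictors.

Apply a minimax rule for $K$. Averaging over the random order gives a distribution $\pi$ on subsets $S$ of the references. Write $b_S$ for the Fréchet mean of the rounded references in $S$. We select an $S$ minimizing $\sum_{S'}\pi(S')\rho^2(b_S,b_{S'})$ and set $w_i=\mathbf 1(i\in S)$.

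### 3.3 Discussion

The estimator uses the class $\mathcal H$ but no knowledge of the predictor distribution. Its weights are nonnegative, so (1) is an ordinary Fréchet mean. Unlike the weights of Adank, they may depend on the responses being averaged. We do not claim that they can be computed efficiently, or that Adank's training objective attains the same risk.

## 4 Theory

### 4.1 Assumptions

**Assumption 1.** *The loss $\phi$ is $L$-Lipschitz in each argument. Every probability $P$ on $\mathcal Y$ has a mean $b(P)$, and $\mathcal E_P(z)\ge\rho^2(z,b(P))$ for all $z$.*

This holds for $\phi=\rho^2$ in a bounded Hadamard (complete CAT(0)) space, with $L=2\operatorname{diam}\mathcal Y$ [Sturm, 2003, Propositions 4.3 and 4.4]. Examples are closed balls in Hilbert spaces, hyperbolic spaces, phylogenetic tree spaces, and positive-definite matrices with the affine-invariant metric.

It also holds for twice the Jeffrey divergence used by Xu et al., on an affine-invariant ball of radius $r$. Along a unit-speed geodesic, the first two derivatives of this loss have the form $\operatorname{Tr}(U(M^{-1}-M))$ and $\operatorname{Tr}(U^2(M+M^{-1}))\ge2$, where $\|U\|_F=1$ and $\|\log M\|_F\le2r$. So $L=2\sinh 2r$ works for every matrix size.

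**Assumption 2.** *For every Borel set $E$ with $\mathbb P(Y\in E)>0$, the function*
$$x\mapsto \mathbb P(Y\in E\mid X=x)\,/\,\mathbb P(Y\in E)$$
*has a version in $\mathcal H+\mathbb R$.*

This function is the density of $X$ given $Y\in E$, relative to the law of $X$. Petersen and Müller [2019] similarly place their smoothness condition on the density of $X$ given $Y$.

Assumption 2 also covers the population representation behind Adank, imposed on the conditional law:
$$P_x(E)=\mathbb E\big[g_0(\tilde X,x)\mathbf 1(\tilde Y\in E)\big].\tag{2}$$
Here $(\tilde X,\tilde Y)$ is a copy of $(X,Y)$, and $g_0$ may be signed. Under (2), the ratio in Assumption 2 is an average of the sections $g_0(x',\cdot)$. No regularity in $x'$ is needed.

### 4.2 Regression

Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H$ in the empirical $L_2$ norm of $n_1+1$ independent copies of $X$.

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (1) satisfies*
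$$R(\hat m)\le CL^2(\log n)^8\,\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\mathbb E\log\mathcal N(\epsilon)+\log n}{n}\Big\},$$
*where $C$ depends only on $B$.*

Points $x_1,\dots,x_d$ are *$\epsilon$-shattered* if there are levels $c_j$ such that, for every sign vector $\tau$, some $h\in\mathcal H$ satisfies $\tau_j(h(x_j)-c_j)\ge\epsilon$ for all $j$. Let $\mathrm{fat}(\epsilon)$ be the supremum of such $d$, and put
$$\epsilon_n=\max\big\{n^{-1/2},\ \sup\{\epsilon>0:\mathrm{fat}(\epsilon)\ge n\epsilon^2\}\big\}.$$

**Theorem 2.** *Let $\mathcal Y$ be any separable Hadamard space of diameter one, and let $\phi=\rho^2$. Then*
$$c\,\epsilon_n^2\ \le\ \inf_{\tilde m}\sup R(\tilde m)\ \le\ \sup R(\hat m)\ \le\ C(\log n)^9\epsilon_n^2 .$$
*The suprema are over all laws satisfying Assumption 2, the infimum is over all estimators, and $c,C>0$ depend only on $B$. The lower bound already holds for responses taking two values.*

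Both upper bounds follow from a bound on the value of the game.

**Proposition 1.** *Suppose Assumption 1 holds. Let $K\subset[-2B-3,2B+3]^N$ be convex and symmetric, and let $\varepsilon\ge2/\sqrt{n_1}$. If $K$ contains an $\varepsilon$-net of itself with at most $\exp(n_1\varepsilon^2)$ points, the value of the game is at most $CL^2(\log n)^8\varepsilon^2$.*

Here is the plan of its proof. The player keeps a list of $e^I$ candidates, starting from the means of all subsets of about $\varepsilon^{-2}$ references. Knowing the best candidate is worth at most $I$ nats. We show that, after some fresh data, this knowledge changes the predictive law of the response by two terms. Up to logarithms, one has total variation $\varepsilon$ and the other has squared $L_2$ size $\varepsilon^2I$. The means of all such perturbations can be approximated by a new list of size $e^{I/2}$. After logarithmically many rounds, one candidate remains.

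### 4.3 Neural networks and other classes

Table 2 lists consequences. For networks, $\mathcal H$ is the convex hull of the network class. Its Rademacher average on $d$ points is $O(\sqrt{k/d})$ [Golowich, Rakhlin and Shamir, 2018, Theorem 1], which bounds $\mathrm{fat}(\epsilon)$. The other entries are classical.

Table 2: Risk bounds in every bounded separable Hadamard space, up to constants and powers of $\log n$.

| Weight class | Bound on $\mathrm{fat}(\epsilon)$ | Risk |
|---|---|---|
| Depth-$k$ ReLU networks on a unit ball, product of Frobenius norms at most 1 | $k\epsilon^{-2}$ | $\sqrt{k/n}$ |
| $x\mapsto a^\top x$ on $[-1,1]^d$, with $\sum_j\lvert a_j\rvert\le1$ | $\epsilon^{-2}\log 2d$ | $\sqrt{\log(2d)/n}$ |
| Bounded variation on $\mathbb R$ | $\epsilon^{-1}$ | $n^{-2/3}$ |
| Hölder order $\alpha>0$ on $[0,1]^d$ | $\epsilon^{-d/\alpha}$ | $n^{-2\alpha/(2\alpha+d)}$ |

Under (2), the last row gives the exponent in Theorem 1 of Xu et al. for non-Euclidean responses. The kernel need not be radial or symmetric.

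Adaptivity is necessary. In the second row, let $d=2n$, let $X$ be uniform on $\{\pm1\}^d$, and let $Y\in\{\pm1\}$ have conditional mean $X_{[j]}/2$. Consider any average $\sum_iw_iY_i$ whose weights depend only on predictors. Its squared bias, averaged over $j$, is
$$\frac1{4d}\,\mathbb E\Big\|X-\sum_iw_iX_i\Big\|_2^2\ge\frac{d-n}{4d}=\frac18 .$$
The risk of (1) is $n^{-1/2}$ up to logarithms.

## 5 Conclusion

For every bounded symmetric convex class of weights, an adaptive weighted average predicts a response in a bounded Hadamard space as accurately, up to logarithms, as any method predicts a binary response. The logarithmic powers have not been optimized. We do not know whether they can be removed, or whether a gradient-trained kernel attains these rates.

## Appendix

In Appendices A–E we write $n$ for $n_1$. We put $N=n+1$, $\ell=\lceil\log_2n\rceil$ and $B_0=2B+3$. Constants $c,C$ depend only on $B$. Every payment is at most $L^2$ by Lemma 1, so we may assume that $n$ is large and that $\varepsilon^2\le1/\ell$.

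### A Stability of Fréchet means

**Lemma 1.** *For finite nonnegative measures $p\neq0$ and $q$,*
$$\mathcal E_p(z)\le2\mathcal E_q(z)+\frac{L^2\|p-q\|^2}{\|p\|},\qquad \rho(b(p),b(q))\le\frac{L\|p-q\|}{\|p\|}.$$
*In particular, $\rho^2(z,b(P))\le\mathcal E_P(z)\le L^2$ for every probability $P$.*

*Proof.* The Lipschitz property gives $\mathcal E_p(z)\le\mathcal E_q(z)+L\|p-q\|\rho(z,b(p))$. Since $\|p\|\rho^2(z,b(p))\le\mathcal E_p(z)$, the last term is at most $\mathcal E_p(z)/2+L^2\|p-q\|^2/(2\|p\|)$. This proves the first claim. Take $z=b(q)$ for the second and $q=0$ for the third. ∎

**Lemma 2.** *Let $q\ne0$ be a finite measure on $\mathcal Y_0$. Let $u_y>0$ satisfy $\sum_yq(y)/u_y<\infty$ and $v:=\sum_yq(y)u_y<\infty$. Let $Z=\sum_yu_yN_y\delta_y$, where the $N_y$ are independent Poisson variables with means $q(y)/u_y$. Then $\mathbb E\,\mathcal E_q(b(Z))\le6L^2v/\|q\|$.*

*Proof.* The identity $\mathbb E[N_yf(N_y)]=\mathbb EN_y\cdot\mathbb Ef(N_y+1)$ gives
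$$\sum_yq(y)\,\mathbb E\phi(b(Z+u_y\delta_y),y)=\mathbb EF_Z(b(Z))\le\mathbb EF_Z(b(q))=F_q(b(q)).$$
By Lemma 1,
$$\mathbb E\,\mathcal E_q(b(Z))\le L\sum_yq(y)\,\mathbb E\rho\big(b(Z),b(Z+u_y\delta_y)\big)\le L^2\sum_yq(y)\,\mathbb E\frac{u_y}{\|Z\|+u_y}.$$
The mass $\|Z\|$ has mean $\|q\|$ and variance $v$. By Chebyshev's inequality, the last expectation is at most $2u_y/\|q\|+4v/\|q\|^2$. ∎

### B A short list covers a neighborhood

**Lemma 3.** *Fix a probability $\bar\mu$ on $\mathcal Y_0$, a function $\bar t:\mathcal Y_0\to[0,B_0]$, and $I\in[\ell,n]$. There is a random list $\mathcal L\subset\mathcal Y$ of at most $e^I$ points with the following property. For all probabilities $P,\mu$ on $\mathcal Y_0$ and all $t:\mathcal Y_0\to[0,B_0]$,*
$$\mathbb E\min_{z\in\mathcal L}\mathcal E_P(z)\le CL^2\Big(\|P-t\mu\|^2+\frac{\Xi}{I}+\frac1n\Big),\qquad \Xi:=\sum_y\mu\,(t-\bar t)^2+\mathrm{KL}(\mu\|\bar\mu).$$

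*Proof.* Let $\kappa(x|x')=x\log(x/x')-x+x'$ be the divergence between Poisson laws. It satisfies $(\sqrt x-\sqrt{x'})^2\le\kappa(x|x')\le(x-x')^2/x'$, and
$$\kappa(t\mu|a\bar\mu)=\mu\,\kappa(t|a)+t\,\kappa(\mu|\bar\mu)+(t-a)(\mu-\bar\mu).$$
With $\zeta=|\sqrt\mu-\sqrt{\bar\mu}|$ we have $|\mu-\bar\mu|\le2\sqrt\mu\,\zeta+\zeta^2$. Hence, for $0<a\le B_0+1$,
$$a\,\kappa(t\mu|a\bar\mu)\le2\mu(t-a)^2+3(B_0+1)^2\kappa(\mu|\bar\mu).\tag{3}$$

*Construction.* For each $\eta>0$ with $\eta^2\in\{2^j/n:0\le j\le2\ell\}$, put $a=\bar t+\min(\eta,1)$ and $k=cI/\eta^2$. Let $\pi_\eta$ be the law of independent Poisson counts $(N_y)$ with means $ka(y)^2\bar\mu(y)$. Associate with a count vector the point $b(Z)$, where
$$Z=\sum_y\frac{N_y}{ka(y)}\,\delta_y .$$
For each $\eta$, draw $\lfloor e^{I/2}\rfloor$ independent vectors from $\pi_\eta$ and put their points in $\mathcal L$. For large $n$ the list has at most $e^I$ points.

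*Analysis.* By Lemma 1 we may assume $\|P-t\mu\|\le1/2$ and $\Xi\le I$. Choose $\eta$ in the grid with $\Xi\le\eta^2\le2\Xi+1/n$. Let $\pi'$ be the law of independent Poisson counts with means $ka(y)t(y)\mu(y)$. By (3),
$$\mathrm{KL}(\pi'\|\pi_\eta)=k\sum_ya\,\kappa(t\mu|a\bar\mu)\le Ck\eta^2\le I/16$$
when $c$ is small enough.

Under $\pi'$, Lemma 2 applies with $q=t\mu$, $\|q\|\ge1/2$, and
$$v=\frac1k\sum_y\frac{\mu t}{a}\le\frac1k\Big(1+\frac{\sum_y\mu|t-\bar t|}{\min(\eta,1)}\Big)\le\frac{1+B_0}{k}.$$
So the set $W$ of count vectors with $\mathcal E_{t\mu}(b(Z))\le CL^2\eta^2/I$ has $\pi'(W)\ge1/2$. The inequality $\mathrm{KL}(\pi'\|\pi_\eta)\ge\pi'(W)\log(1/\pi_\eta(W))-\log2$ then gives $\pi_\eta(W)\ge e^{-I/8}/4$. The draws from $\pi_\eta$ therefore miss $W$ with probability at most $1/n$. Lemma 1 completes the proof. ∎

### C Splitting a convex class

The next lemma is where convexity is used. It splits $K$ into a linear smoother and a remainder whose large increments have small entropy. Put $D=n\varepsilon^2\ge4$ and $w=\ell^2\varepsilon\sqrt D$.

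**Lemma 4.** *Let $K$ be as in Proposition 1. There are a matrix $A$ with $\sum_{i,j}A_{ij}^2\le C\ell D$, an integer $r_*\le C\ell$, and maps $\Delta_1,\dots,\Delta_{r_*},e$ on $K$ such that*
$$h=Ah+\sum_{r=1}^{r_*}\Delta_r(h)+e(h),\qquad|\Delta_r(h)|\le C2^{-r}w,\qquad|e(h)|\le2\varepsilon.$$
*Each $\Delta_r$ takes at most $\exp(C4^r)$ values.*

*Proof.* Let $S\subset K$ be a symmetric $\varepsilon$-net with at most $2e^D$ points. Let $g$ be a standard Gaussian vector in the Euclidean space $(\mathbb R^N,|\cdot|)$. Put $\sigma=n^{-1/2}$ and
$$\Phi=\sup_{v\in\operatorname{conv}S}\big\{\sigma\langle g,v\rangle-|v|^2/2\big\}.$$

*Step 1: $\mathbb E\Phi\le C\ell\varepsilon^2$.* Given $v\in\operatorname{conv}S$, average $2^\ell$ independent elements of $S$ with mean $v$. In expectation this lowers the objective by at most $B_0^2/n$. Up to that error, it suffices to take the supremum over averages $\bar v$ of $2^\ell$ elements of $S$.

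A midpoint of two elements of $S$ lies in $K$. It is therefore an element of $S$ plus an error from a fixed set $S'$ of at most $(\#S)^2$ vectors, each of norm at most $\varepsilon$. Pairing the terms of $\bar v$ repeatedly gives
$$\bar v=s+e_1+\dots+e_\ell,\qquad s\in S,\quad e_j\in\operatorname{conv}S'.$$
Let $\gamma$ be the maximum of $|\langle g,v\rangle|/|v|$ over nonzero $v\in S\cup S'$, so that $\mathbb E\gamma^2\le CD$. Since $|s|\le|\bar v|+\ell\varepsilon$, we have $\langle g,\bar v\rangle\le\gamma(|\bar v|+2\ell\varepsilon)$. Thus $\Phi\le\sigma^2\gamma^2/2+2\ell\varepsilon\sigma\gamma+B_0^2/n$, which proves the claim.

*Step 2: the matrix.* Let $\Pi$ be the projection onto $\operatorname{conv}S$. Put $f(g)=\Pi(\sigma g)$, $\xi(g)=\sigma g-f(g)$, and $\|v\|_S=\max_{s\in S}\langle v,s\rangle$. The optimality condition for the projection gives
$$0\le\|\xi\|_S=\langle\xi,f\rangle=\Phi-|f|^2/2.$$
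So $\mathbb E\|\xi\|_S$ and $\mathbb E|f|^2$ are both at most $C\ell\varepsilon^2$.

Let $A=\mathbb E\,\Pi'(\sigma g)$. As $\Pi$ is a 1-Lipschitz gradient of a convex function, $A$ is symmetric and $0\preceq A\preceq\mathrm{Id}$. By Gaussian integration by parts, the first Hermite component of $f$ is $\sigma Ag$. Hence $\sum_{i,j}A_{ij}^2\le\sigma^{-2}\mathbb E|f|^2\le C\ell D$.

*Step 3: linearization.* Let $\xi=\sum_j\xi_j$ be the Hermite expansion, so that $\xi_1=\sigma(\mathrm{Id}-A)g$. For $|t|\le1$ and an independent copy $g'$ of $g$,
$$\sum_jt^j\xi_j(g)=\mathbb E\big[\xi(tg+\sqrt{1-t^2}\,g')\mid g\big].$$
By Jensen's inequality, this has seminorm $\mathbb E\|\cdot\|_S$ at most $C\ell\varepsilon^2$.

The terms with $j>\ell$ come from $f$ alone. For $|t|\le1/2$ their sum has seminorm at most $B_0^22^{-\ell}\le C\varepsilon^2$. So the polynomial $\sum_{j\le\ell}t^j\xi_j$ has seminorm at most $C\ell\varepsilon^2$ on $[-1/2,1/2]$.

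Bernstein's inequality bounds the derivative at zero of a real polynomial of degree $\ell$ by $2\ell$ times its supremum on this interval. By Hahn–Banach, the same holds for vector coefficients. Therefore
$$\mathbb E\max_{s\in S}\langle g,(\mathrm{Id}-A)s\rangle=\sigma^{-1}\mathbb E\|\xi_1\|_S\le Cw.$$

*Step 4: increments.* The symmetric set $(\mathrm{Id}-A)S$ thus has radius at most $Cw$. By Sudakov's inequality, it has a $2^{-r}w$-net with at most $\exp(C4^r)$ points. Given $h$, choose $s\in S$ within $\varepsilon$ of it. Let $v_r$ be a nearest point to $(\mathrm{Id}-A)s$ in the $r$th net, and let $v_0=0$. Put $\Delta_r(h)=v_r-v_{r-1}$, and stop at the first $r_*\ge1$ with $2^{-r_*}w\le\varepsilon$. The remainder $e(h)=(\mathrm{Id}-A)h-v_{r_*}$ has norm at most $2\varepsilon$. ∎

### D The effect of knowing the best candidate

**Lemma 5.** *Let $T$ take values in a set of size at most $e^I$. Let $V_1,V_2,\dots$ be countably valued, and put $\mathcal G_j=\mathcal G_0\vee\sigma(V_1,\dots,V_j)$. Let $H_j^2$ be the squared Hellinger distance between the laws of $V_{j+1}$ given $(\mathcal G_j,T)$ and given $\mathcal G_j$. For every $k$, the sum $\Sigma=\sum_{j<k}H_j^2$ satisfies $\mathbb Ee^{\Sigma/3}\le e^{I/3}$.*

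*Proof.* Call the two laws $\tilde q_j$ and $q_j$, and let $\pi_j$ be the law of $T$ given $\mathcal G_j$. Given $(\mathcal G_j,T)$, the variable $(q_j/\tilde q_j)(V_{j+1})^{1/2}$ has mean at most $e^{-H_j^2/2}$. By Bayes' formula,
$$\prod_{j<k}(q_j/\tilde q_j)(V_{j+1})=\pi_0(T)/\pi_k(T)\ge\pi_0(T).$$
Hence $\mathbb E[\pi_0(T)^{1/2}e^{\Sigma/2}]\le1$. Also $\mathbb E[1/\pi_0(T)]\le e^I$. Apply Hölder's inequality with exponents $3/2$ and $3$. ∎

**One round.** Give $\theta$ a finitely supported prior. The player reads the training pairs $(i,Y_i)$ in uniformly random order, and reads the references in their given order. Put $n_*=\lfloor n/(2\ell)\rfloor$.

Suppose that at most $n/2-n_*$ pairs have been read, and that at least $n_*$ references remain. The numbers already read are independent of $\theta$, $o$, the order and the data. Let $\mathcal D$ be generated by $o$, the items read, and the independent randomization used so far. Let $T$ be a function of $(\theta,\mathcal D)$ with values in $\{1,\dots,\lfloor e^I\rfloor\}$, where $\ell\le I\le2\varepsilon^{-2}$. Put $\alpha=\varepsilon^2I\le2$.

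Denote the next training pairs by $O_1,O_2,\dots$ and the next references by $Y'_1,Y'_2,\dots$. Draw independent levels $r_j$, equal to $r\in\{1,\dots,r_*\}$ with probability $p_r=\alpha4^{-r}$, and equal to $0$ otherwise. Define
$$M_j=\Delta_{r_j}(h_{Y_j'})/p_{r_j}\in\mathbb R^N,\qquad M_j=0\ \text{ if }r_j=0 .$$
The player never sees the $M_j$. Write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{MI}$ for mutual information. Lemma 4 gives
$$\mathrm{Ent}(M_j\mid r_j)\le C\ell\alpha,\qquad \mathbb E\big[|M_j|^2\mid\theta\big]\le s_*:=C\ell w^2/\alpha.\tag{4}$$

Draw $J,J'$ independently and uniformly from $\{0,\dots,n_*-1\}$. The player reads $J$ pairs and $J'$ references. Put
$$\mathcal F=\sigma\big(\mathcal D,J,J',O_{\le J},(Y',r)_{\le J'}\big),\qquad M=M_{\le J'}.$$
For any quantity $Q$, write
$$\bar Q=\mathbb E[Q\mid\mathcal F],\qquad\check Q=\mathbb E[Q\mid\mathcal F,M],\qquad\tilde Q=\mathbb E[Q\mid\mathcal F,M,T].$$
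Finally, define $\bar t=\bar P_o/\bar\mu\in[0,B_0]$, with $0/0=0$.

**Lemma 6.** *There is an $(\mathcal F,M,T)$-measurable function $t:\mathcal Y_0\to[0,B_0]$ such that*
$$\mathbb E\|\tilde P_o-t\tilde\mu\|^2\le C\ell^7\varepsilon^2,\qquad \mathbb E\Big[\sum_y\tilde\mu\,(t-\bar t)^2+\mathrm{KL}(\tilde\mu\|\bar\mu)\Big]\le C\ell^2\varepsilon^2I.$$

*Proof.* Let $G$ be the set of unread indices other than $o$, so that $\#G\ge n/2$. Put $\omega=\sum_iA_{oi}^2$. Since $o$ is uniform, $\mathbb E\omega\le C\ell\varepsilon^2$.

*Step 1: decomposition.* Let $\nu(y)=\mu(y)\sum_r\Delta_r(h_y)(o)$. By Lemma 4,
$$P_o=\frac n{\#G}\sum_{i\in G}A_{oi}P_i+\nu+\beta,\tag{5}$$
where
$$\beta(y)=\mu(y)\Big\{e(h_y)(o)+A_{oo}h_y(o)+\sum_{i\ne o}A_{oi}h_y(i)-\frac n{\#G}\sum_{i\in G}A_{oi}h_y(i)\Big\}.$$
Given $\theta$, $o$ and its size, $G$ is a uniform subset of the other $n$ indices. So the difference of the two sums has mean zero and variance at most $2B_0^2\omega$. Jensen's inequality in $y$ gives
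$$\mathbb E\|\beta\|^2\le C\ell\varepsilon^2.\tag{6}$$

*Step 2: information about the next reference.* Given $\theta$, unread responses are independent of $(\mathcal F,M,T)$. Hence $\bar\mu,\check\mu,\tilde\mu$ are the three conditional laws of the next reference. Fix $J$. The chain rule over $J'$ gives $\mathbb E\,\mathrm{KL}(\tilde\mu\|\check\mu)\le I/n_*\le C\ell\alpha$.

Next, let $\mathcal F_j=\sigma(\mathcal D,O_{\le J},(Y',r)_{\le j})$ and $\eta_j=\mathrm{Ent}(M_{\le j}\mid\mathcal F_j)$. By (4),
$$\eta_{j+1}\le\eta_j-\mathrm{MI}(M_{\le j};Y'_{j+1}\mid\mathcal F_j)+C\ell\alpha .$$
Since $\eta_0=0$ and $\eta_{n_*}\ge0$, averaging over $j<n_*$ gives $\mathbb E\,\mathrm{KL}(\check\mu\|\bar\mu)\le C\ell\alpha$. Therefore
$$\mathbb E\,\mathrm{KL}(\tilde\mu\|\bar\mu)=\mathbb E\,\mathrm{KL}(\tilde\mu\|\check\mu)+\mathbb E\,\mathrm{KL}(\check\mu\|\bar\mu)\le C\ell\alpha.\tag{7}$$

*Step 3: information about the next training pair.* The index $i^+$ of $O_{J+1}$ is uniform on $G$. Fix $J'$, and apply the chain rule for $T$ over $J$, conditionally on $\mathcal D$ and $(Y',r,M)_{\le J'}$. The conditional entropy of $T$ never exceeds $I$, and $\omega$ is $\mathcal D$-measurable. Hence
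$$\mathbb E\Big[\omega\sum_{i\in G}\mathrm{KL}(\tilde P_i\|\check P_i)\Big]\le\frac{nI}{n_*}\,\mathbb E\omega\le C\ell^2\alpha.\tag{8}$$

Unlike $T$, the variable $M$ does not depend on $o$. Given the items read, $o$ is independent of $(\theta,M)$, so the measures $\check P_i$ and $\bar P_i$ do not depend on $o$ either. Given the items read, their levels and $M$, both $o$ and $i^+$ are uniform on the unread indices. The chain rule over $J$ and (4) now give
$$\mathbb E\,\mathrm{KL}(\check P_o\|\bar P_o)=\mathbb E\,\mathrm{KL}(\check P_{i^+}\|\bar P_{i^+})=\mathrm{MI}(M;O_{J+1}\mid\mathcal F)\le\frac{\mathrm{Ent}(M\mid J',r_{\le J'})}{n_*}\le C\ell\alpha.\tag{9}$$

*Step 4: the nonlinear part.* Apply Lemma 5 with $V_j=(Y'_j,r_j,M_j)$, $\mathcal G_0=\sigma(\mathcal D,J,O_{\le J})$ and $k=n_*$. Note that
$$\nu(y)=\mathbb E\big[M_j(o)\mathbf 1(Y'_j=y)\mid\theta,o\big].$$
Put $s=\mathbb E[M_j(o)^2\mid\theta,o]$. By (4), $\mathbb Es\le s_*$ and $s\le Ns_*$. Let $s_j=\mathbb E[s\mid\mathcal G_j,T]+\mathbb E[s\mid\mathcal G_j]$. On $\{J'=j\}$, the Cauchy–Schwarz inequality gives
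$$\|\tilde\nu-\check\nu\|^2\le\Big(\sum_{(y,r,x)}|x(o)|\,|\tilde q_j-q_j|(y,r,x)\Big)^2\le2s_jH_j^2 .$$
Doob's weak maximal inequality, integrated up to $Ns_*$, gives $\mathbb E\max_js_j\le2s_*(1+\log N)$. Lemma 5 gives $\mathbb E(\Sigma-I-3\log N)_+\le3/N$. Since $I\ge\ell$, it follows that $\mathbb E[\Sigma\max_js_j]\le C\ell Is_*$. Thus
$$\mathbb E\|\tilde\nu-\check\nu\|^2\le\frac{C\ell Is_*}{n_*}\le\frac{C\ell^2w^2}{n_*\varepsilon^2}\le C\ell^7\varepsilon^2.\tag{10}$$

*Step 5: conclusion.* By (5), $\tilde P_o-\bar t\tilde\mu=u+v$, where
$$u=\frac n{\#G}\sum_{i\in G}A_{oi}(\tilde P_i-\check P_i)+(\check P_o-\bar P_o)+\bar t\,(\bar\mu-\tilde\mu),\qquad v=\tilde\nu-\check\nu+\tilde\beta-\check\beta .$$
By (6) and (10), $\mathbb E\|v\|^2\le C\ell^7\varepsilon^2$.

Put $\lambda=\tilde\mu+\check\mu+\bar\mu$. Probabilities $P,Q\le B_0\lambda$ satisfy $\sum_y(P-Q)^2/\lambda\le2B_0H^2(P,Q)$. The Cauchy–Schwarz inequality in $i$, together with (7)–(9), therefore gives
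$$\mathbb E\sum_yu^2/\lambda\le C\ell^2\alpha.$$

Let $t$ be $\bar t+u/\tilde\mu$ clipped to $[0,B_0]$, with $t=\bar t$ where $\tilde\mu=0$. Since $0\le\tilde P_o\le B_0\tilde\mu$, we have $\|\tilde P_o-t\tilde\mu\|\le\|v\|$. This proves the first claim.

Where $\max(\check\mu,\bar\mu)\le4\tilde\mu$, we have $\tilde\mu(t-\bar t)^2\le9u^2/\lambda$. Elsewhere,
$$\tilde\mu(t-\bar t)^2\le B_0^2\tilde\mu\le B_0^2\big[(\sqrt{\tilde\mu}-\sqrt{\check\mu})^2+(\sqrt{\tilde\mu}-\sqrt{\bar\mu})^2\big].$$
Summing over $y$ and using (7) proves the second claim. ∎

### E Proof of Proposition 1

It suffices to bound the Bayes risk for every finitely supported prior. Indeed, the minimax theorem then gives a rule meeting the bound on any finite set of parameters. Compactness of the set of rules gives one rule meeting it on all parameters.

Fix such a prior. For a random list $\mathcal L$, put $\mathcal R(\mathcal L)=\mathbb E\min_{z\in\mathcal L}\mathcal E_{P_o}(z)$.

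*The first list.* Let $n_0=\lceil\varepsilon^{-2}\rceil$, so that $\ell\le n_0\le n/2$. Let $\mathcal L_0$ consist of the means of the nonempty subsets of the first $n_0$ references.

Extend the references to an infinite sequence. Take a Poisson number of them, with mean $n_0/2$, and keep each reference $y$ with probability $h_y(o)/B_0$. The resulting counts satisfy Lemma 2 with $q=P_o$ and $u_y=2B_0/n_0$. Their Fréchet mean lies in $\mathcal L_0$ except with probability at most $2/n_0+e^{-n_0/(2B_0)}$. Hence $\mathcal R(\mathcal L_0)\le CL^2\varepsilon^2$. We start with $I=n_0$.

*Halving.* Suppose the player holds a $\mathcal D$-measurable list $\mathcal L=(z_1,z_2,\dots)$ of size at most $e^I$. Let $T$ be the first index minimizing $F_{P_o}(z_T)$, and run the round of Appendix D. Let $\mathcal L'$ be any list built from $\mathcal F$ and fresh randomness. By Jensen's inequality,
$$\mathbb E\min_{\mathcal L'}F_{P_o}\le\mathbb E\min_{\mathcal L'}F_{\tilde P_o}\le\mathbb EF_{\tilde P_o}(z_T)+\mathbb E\min_{\mathcal L'}\mathcal E_{\tilde P_o}.$$
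Since $\mathbb EF_{\tilde P_o}(z_T)=\mathbb EF_{P_o}(z_T)$, we obtain
$$\mathcal R(\mathcal L')\le\mathcal R(\mathcal L)+\mathbb E\min_{\mathcal L'}\mathcal E_{\tilde P_o}.\tag{11}$$

If $I\ge2\ell$, let $\mathcal L'$ be the list of Lemma 3 for $(\bar\mu,\bar t,I/2)$. Apply that lemma conditionally on $(\mathcal F,M,T)$, with $P=\tilde P_o$, $\mu=\tilde\mu$ and $t$ from Lemma 6. The last term of (11) is then at most $CL^2\ell^7\varepsilon^2$. Replace $I$ by $I/2$ and repeat.

*The last round.* When $\ell\le I<2\ell$, let $\mathcal L'$ be the single point $\hat z=b(\bar P_o)$. By Lemma 1, the last term of (11) is at most $L^2\mathbb E\|\tilde P_o-\bar P_o\|^2$. Moreover,
$$\|\tilde P_o-\bar P_o\|\le\|\tilde P_o-t\tilde\mu\|+\sum_y\tilde\mu|t-\bar t|+B_0\|\tilde\mu-\bar\mu\|.$$
Lemma 6 and Pinsker's inequality again bound that term by $CL^2\ell^7\varepsilon^2$.

There are at most $\ell$ rounds, and $\ell n_*\le n/2$, so the data suffice. Summing (11) gives
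$$\mathbb E\rho^2(\hat z,b(P_o))\le CL^2\ell^8\varepsilon^2 .$$
The player selects the subset whose mean is the point of $\mathcal L_0$ nearest to $\hat z$. Its distance to $b(P_o)$ is at most $2\rho(\hat z,b(P_o))+\min_{z\in\mathcal L_0}\rho(z,b(P_o))$. This gives the required Bayes risk. ∎

### F Proofs of Theorems 1 and 2

From here on, $n$ is again the full sample size.

*Proof of Theorem 1.* Rounding changes $F_P$ uniformly by at most $L^2/n_1$, for any probability $P$. By Assumption 1, it moves $b(P)$ by a squared distance of at most $2L^2/n_1$. It also preserves Assumption 2. We may therefore suppose that $Y\in\mathcal Y_0$.

Let $\mu$ be the law of $Y$, and let $h_y(x)=P_x(y)/\mu(y)$ when $\mu(y)>0$. Assumption 2 and $\mathbb Eh_y(X)=1$ show that $h_y\in\mathcal H+[-B-1,B+1]$.

Condition on the $N$ randomly ordered predictors. By exchangeability, the position of the new point is uniform. The data therefore follow the game for $K$. For any $\epsilon\ge1/n$, the set $K$ contains a $C\epsilon$-net of log-cardinality at most $\log\mathcal N(\epsilon)+C\log n$. So Proposition 1 applies with
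$$\varepsilon^2=C\Big\{\epsilon^2+\frac{\log\mathcal N(\epsilon)+\log n}n\Big\}.$$
Smaller $\epsilon$ are covered by monotonicity of $\mathcal N$. Taking expectations proves the bound for a subset drawn from $\pi$.

It remains to remove the randomization. For any $z$, put $d_z^2=\sum_{S'}\pi(S')\rho^2(b_{S'},z)$. Some $b_{S'}$ lies within $d_z$ of $z$. By Minkowski's inequality, the criterion minimized in Section 3.2 is at most $4d_z^2$ at that subset, and hence also at the selected subset $S$. Minkowski's inequality then gives $\rho(b_S,z)\le3d_z$. Take $z=m_0(X)$. ∎

*Proof of Theorem 2.* Mendelson and Vershynin [2003, Theorem 1] prove the following. For a class bounded by one and any probability measure, the $L_2$ covering number at scale $t\in(0,1)$ is at most $(2/t)^{C\,\mathrm{fat}(ct)}$, with absolute constants. Since $\mathrm{fat}(2\epsilon_n)\le4n\epsilon_n^2$, rescaling by $B$ gives $\log\mathcal N(C\epsilon_n)\le Cn\epsilon_n^2\log n$. Theorem 1 yields the upper bound.

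For the lower bound, take $y_0,y_1\in\mathcal Y$ at distance at least $1/2$. Let $Y\in\{y_0,y_1\}$, with $\mathbb P(Y=y_1\mid X=x)=\eta(x)$. Then $m_0(x)$ is the point at fraction $\eta(x)$ along the geodesic from $y_0$ to $y_1$. Projection onto this geodesic is 1-Lipschitz, so it suffices to bound from below the risk of estimating $\eta$.

Constant functions $\eta$ satisfy Assumption 2, and give the usual two-point bound $c/n$.

Now suppose $\mathrm{fat}(\epsilon)\ge n\epsilon^2$. Let $X$ be uniform on $d=\lceil n\epsilon^2\rceil$ shattered points. Half-differences of shattering functions lie in $\mathcal H$. Hence the restriction of $\mathcal H$ to these points has support function at least $\epsilon\|\cdot\|_1$. Being convex, it contains $(\epsilon/2)\tau$ for every sign vector $\tau$, say as the restriction of $h_\tau\in\mathcal H$.

Put $\eta_\tau=1/2+h_\tau/(4B)\in[1/4,3/4]$. Both $\eta_\tau/\mathbb E\eta_\tau$ and $(1-\eta_\tau)/\mathbb E(1-\eta_\tau)$ lie in $\mathcal H+\mathbb R$, so Assumption 2 holds. Changing one sign changes $\eta_\tau$ by $\epsilon/(4B)$ at one design point. The two corresponding sample laws have divergence at most
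$$\frac nd\cdot\frac{16}3\Big(\frac\epsilon{4B}\Big)^2\le\frac13 .$$
By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every estimator misidentifies a constant fraction of the signs in expectation, for some $\tau$. Its risk is then at least $c\epsilon^2$. Taking the supremum over such $\epsilon$ completes the proof. ∎
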